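# Cooperative Multi-Agent Graph Bandits: A Counting Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Paschalidis, Zhang, and Li [1] on their algorithm `Multi-G-UCB`. The theorem bounds the expected regret of $N$ agents on a graph with $K$ nodes and diameter $D$ by $O(\gamma N\log(T)[\sqrt{KT}+DK])$, where $T$ is the horizon and $\gamma$ bounds the growth of the reward weights. We draw all rewards in advance as a $K\times T$ table. The costs of travelling and of learning are then both bounded by counting cells, since no cell is read twice. Apart from this standard representation, the only outside tool is Hoeffding's inequality. The argument has explicit constants and gives the stronger bound $O(\gamma N[\sqrt{KT\log T}+DK\log T])$ for the same algorithm.

## I. Introduction

In a multi-armed bandit, a learner repeatedly chooses among $K$ arms with unknown reward distributions and competes with the best fixed choice [3], [4]. Upper Confidence Bound (UCB) algorithms do so by acting on optimistic estimates of the means [5]. In the graph bandit of Zhang, Johansson, and Li [2], the arms are the nodes of a graph, and changing arms means walking along its edges. Paschalidis, Zhang, and Li [1] extended this model to $N$ cooperating agents and proved that `Multi-G-UCB` has expected regret

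$$
O\big(\gamma N\log(T)\big[\sqrt{KT}+DK\big]\big). \tag{1}
$$

The only proof of (1) that we know of is the one in [1], which adapts the single-agent analysis of [2]. It introduces a good event for each episode and conditions both on that event and on the episode lengths. It later removes the conditioning with a lemma from [2]. The failed episodes are summed in a separate estimate, and Jensen's inequality is applied once to count the episodes and again to add up their regrets. For $N=1$, the analysis in [2] saves a factor $\sqrt{\log T}$ by means of a summation inequality from [6].

Our argument draws on several older ideas. The reward table and the use of one good event for the whole horizon are textbook devices [3], [4], and an initial stretch of time is also written off in [6]. Charging a poor decision to an under-sampled component appears in work on deterministic Markov decision processes [7] and combinatorial bandits [8]. Our one-step optimism estimate is the one in [1]. Counting the errors above each level and then sorting them is a device used by Russo and Van Roy [9]; see also [10].

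**Our Contributions.** We combine these ideas so that the analysis of `Multi-G-UCB` reduces to one union bound and two counts of cells in the same table. Every completed episode reads a cell whose column number is a power of two. After a short initial period, every exploitation step with a large regret reads a cell whose column number is small. There are few cells of either kind. The proof needs no episode-wise events or conditional expectations, no lemma for removing a conditioning, no Jensen's inequality, and no summation lemma from [6]. It also improves the $\sqrt{KT}$ term of (1) by a factor $\sqrt{\log T}$.

Sections II and III recall the model and the algorithm. Section IV states the theorem and explains the idea, and the Appendix gives the complete proof.

## II. Problem Formulation

We use the model of [1]. Let $G$ be a connected undirected graph on $[K]=\{1,\dots,K\}$, with self-loops and diameter $D<K$. Node $k$ is an arm with a reward distribution $P_k$ on $[0,1]$ of mean $\mu_k$. There are $N$ agents, who know $G$ and share their observations.

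At step $t$, each agent crosses one edge, possibly a loop. Let $c_{k,t}$ be the resulting number of agents at $k$. The allocation $C_t=(c_{k,t})_{k\in[K]}$ lies in the set $\mathcal C$ of nonnegative integer vectors with sum $N$. Each occupied arm then reveals one fresh independent sample $X_{k,t}\sim P_k$, and the team earns

$$
R_t=\sum_{k:\,c_{k,t}>0} f_k(c_{k,t})X_{k,t}.
$$

The known weight functions satisfy $f_k(1)=1$ and $0\le f_k(c)\le\gamma c$. In particular, $f_k(0)=0$. If $C^*$ maximizes $\sum_k f_k(c_k)\mu_k$ over $\mathcal C$, the regret at step $t$ is

$$
\mathcal R_t=\sum_{k\in[K]} f_k(c_k^*)\mu_k-R_t .
$$

*Remark 1 (Sign of the Weights).* Nonnegativity of $f_k$ is implicit in [1], whose proof uses it, and it cannot simply be dropped. Take two nodes with uniform rewards, two agents starting at the same node, and $f_k(2)=-M$ with $M>0$. The first step of the initialization below moves both agents to the other node. Its expected regret is $1+M/2$, although $\gamma=1$.

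## III. Multi-Agent Graph Bandit Learning

This section restates `Multi-G-UCB` from [1]. Logarithms are natural unless a base is shown.

### A. Algorithm

Let $n_{k,t}$ be the number of samples of arm $k$ in the first $t$ steps, and let $\hat\mu_{k,t}$ be their average. After initialization, the algorithm runs in episodes. Episode $e$ begins when $t_e$ steps have elapsed and proceeds as follows, with ties broken arbitrarily.

1. **Selection.** Compute
$$
U_{k,t_e}=\hat\mu_{k,t_e}+\sqrt{\frac{2\log t_e}{n_{k,t_e}}},\qquad
\hat C_e\in\operatorname*{arg\,max}_{C\in\mathcal C}\sum_{k\in[K]} f_k(c_k)U_{k,t_e}.
$$
Among the arms occupied in $\hat C_e$, let $p$ have the fewest samples, and put $m=n_{p,t_e}$. We call $p$ the *pivot*. In [1], $p$ and $m$ are written $k_{min}$ and $n_{min}$.
2. **Transition.** Move the agents to the allocation $\hat C_e$.
3. **Exploitation.** Keep the agents in place while the pivot has fewer than $2m$ samples.

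The exploitation phase is empty if the pivot has already reached $2m$ samples during the transition.

### B. Offline Planning

The transition is planned by the subroutine `SPMatching` of [1], which gives each agent a path of at most $D$ edges to its destination. We use only the fact that a transition lasts at most $D$ steps.

### C. Initialization

The agents follow depth-first searches until every arm has been sampled. A depth-first search crosses each edge of a spanning tree twice, so initialization lasts at most $2K$ steps.

## IV. Main Results

**Theorem 1 (Regret of `Multi-G-UCB`).** *For every instance of the model in Section II and every integer $T\ge1$, the regret of `Multi-G-UCB` over its first $T$ steps, initialization included, satisfies*

$$
\mathbb E\Big[\sum_{t=1}^T\mathcal R_t\Big]\le \gamma N\Big(7\sqrt{KT\log T}+DK\log_2T+2\sqrt T+5K\Big). \tag{2}
$$

Since $D\ge1$ unless $K=1$, we have $K\le DK+1$. For $T\ge2$, the right side of (2) is therefore

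$$
O\big(\gamma N\big[\sqrt{KT\log T}+DK\log T\big]\big),
$$

which implies (1). The explicit form (2) also covers $T=1$, where the expression in (1) vanishes. For one agent we recover the rate of [2], so the logarithmic difference between [1] and [2] comes only from the analysis.

*Proof Ideas.* Write the successive samples of arm $k$ along row $k$ of a table. Measure regret in units of $\gamma N$, so that each step costs at most one on average. The proof in the Appendix has four steps.

**Step 1: One Good Event.** With probability at least $1-2K/T$, all the running averages along the rows are accurate. This event concerns the table alone, and on it the argument is deterministic.

**Step 2: Early Steps.** We pay in full for the first $2K+2\sqrt T$ steps. This covers initialization, and in any later exploitation step $\log t_e$ is within a factor of two of $\log T$.

**Step 3: Transition Steps.** A count cannot double without reaching a new power of two. The table has at most $K\log_2T$ cells in columns $2,4,8,\dots$, which limits the number of episodes.

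**Step 4: Late Exploitation Steps.** A step that costs at least $\delta$ reads a cell in the first $12\log(T)/\delta^2$ columns. There are $K$ rows, so the $i$-th most expensive step costs at most $\sqrt{12K\log(T)/i}$.

*Remark 2 (High-Probability Bound).* The proof also shows that, with probability at least $1-2K/T$, the pseudo-regret $\sum_{t\le T}\sum_k[f_k(c_k^*)-f_k(c_{k,t})]\mu_k$ is at most the right side of (2).

## V. Conclusions and Future Work

The regret bound for `Multi-G-UCB` follows, in a sharper form, from Hoeffding's inequality and the fact that each sample is drawn only once. Our count charges one cell to each exploitation step, although the agents may read as many as $N$. It would be interesting to know for which weight functions the remaining cells can be used to improve the dependence on $N$, a question raised in [1].

## Appendix: Proof of Theorem 1

Put $L=\log T$, and define

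$$
V(C,x)=\frac1{\gamma N}\sum_{k\in[K]}f_k(c_k)x_k,\qquad \Delta_t=V(C^*,\mu)-V(C_t,\mu).
$$

The coefficients of the linear form $V(C,\cdot)$ are nonnegative, vanish at unoccupied arms, and sum to at most one. Thus $0\le\Delta_t\le1$. Since $C_t$ is chosen before the samples of step $t$ are drawn, $\mathbb E[\mathcal R_t]=\gamma N\,\mathbb E[\Delta_t]$.

Draw a table of independent variables $Y_{k,n}\sim P_k$, for $k\in[K]$ and $n\in[T]$. When arm $k$ is sampled for the $n$-th time, the algorithm *reads* cell $(k,n)$ and observes $Y_{k,n}$. **No cell is read twice**, so every observation is a fresh sample and the process has the law described in Section II (this is the standard construction in [3, Sec. 4.6]). Define the event

$$
\mathcal G=\Big\{\,\Big|\frac1n\sum_{j=1}^nY_{k,j}-\mu_k\Big|\le\sqrt{\frac Ln}\ \text{ for all }k\in[K],\ n\in[T]\Big\}.
$$

Call a step $t\le T$ *early* if $t\le 2K+2\sqrt T$, and *late* otherwise.

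**Lemma 1 (Cost of a Late Step).** *On $\mathcal G$, every late exploitation step $t$ with pivot $p$ satisfies $n_{p,t}\,\Delta_t^2\le12L$.*

*Proof.* Let $t$ belong to episode $e$, and write $m=n_{p,t_e}$ and $U_k=U_{k,t_e}$. The episode has at most $D$ transition steps and at most $m\le t_e$ exploitation steps, so $t\le 2t_e+K$. As $t$ is late, $\sqrt T\le t_e\le T$, that is, $L\le2\log t_e\le2L$. On $\mathcal G$, every arm therefore satisfies

$$
0\le U_k-\mu_k\le(1+\sqrt2)\sqrt{L/n_{k,t_e}}\le\sqrt{6L/n_{k,t_e}} .
$$

The left inequality and the choice of $C_t=\hat C_e$ give $V(C^*,\mu)\le V(C^*,U)\le V(C_t,U)$. Every arm occupied in $C_t$ has $n_{k,t_e}\ge m$, so

$$
\Delta_t\le V(C_t,U-\mu)\le\sqrt{6L/m}.
$$

Finally, $n_{p,t}\le2m$ by the stopping rule. ∎

We now carry out the four steps.

**Step 1.** Hoeffding's inequality [11] states that an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $a\ge 0$ with probability at most $2\exp(-2na^2)$. Each of the $KT$ conditions in $\mathcal G$ thus fails with probability at most $2/T^2$, so $\mathbb P(\mathcal G^c)\le2K/T$. Assume $\mathcal G$ in Steps 2–4.

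**Step 2.** The early steps, which include all of initialization, contribute at most $2K+2\sqrt T$ to $\sum_t\Delta_t$.

**Step 3.** An episode completed by time $T$ reads all cells $(p,n)$ with $m<n\le2m$. One of these lies in a column numbered $2,4,8,\dots$. These columns contain at most $K\log_2T$ cells, and at most one episode is unfinished. The transition steps therefore contribute at most $D(K\log_2T+1)\le DK\log_2T+K$.

**Step 4.** List the positive values of $\Delta_t$ at late exploitation steps, with multiplicity, as $\delta_1\ge\delta_2\ge\cdots$. Each such step $t$ reads the cell $(p,n_{p,t})$ of its pivot. By Lemma 1, the first $i$ steps on the list read $i$ distinct cells with column numbers at most $12L/\delta_i^2$. Hence $i\le12KL/\delta_i^2$, and

$$
\sum_i\delta_i\le\sum_{i=1}^T\sqrt{\frac{12KL}{i}}\le2\sqrt{12KLT}\le7\sqrt{KTL}.
$$

Steps 2–4 cover every $t\le T$. Adding their bounds on $\mathcal G$, and using $\sum_t\Delta_t\le T$ on $\mathcal G^c$, we obtain

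$$
\mathbb E\Big[\sum_{t=1}^T\Delta_t\Big]\le 7\sqrt{KTL}+DK\log_2T+2\sqrt T+3K+T\cdot\frac{2K}{T}.
$$

Multiplying by $\gamma N$ gives (2). ∎
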